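# Seeds and Summaries in Taxonomic Expansions: A Decidability Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logic-based entity set expansion, a set of seed tuples is extended with every tuple that has all the conjunctive properties shared by the seeds, each tuple being evaluated on its own summary. We ask whether a given finite knowledge base has a constant $k$ such that every tuple of every expansion, in every arity, is already produced by $k$ of the seeds. We assume that the summary of a tuple is the union of the summaries of its entities. Either such a $k$ exists and all expansions have polynomial size, or expansions can be exponential in the number of seeds. We show that one can decide which case holds if each summary contains the summaries of the entities it mentions. The proof rests on a pumping theorem for finite functions, which also decides whether the polymorphisms between two finite structures have bounded essential arity. Without the closure condition the question is undecidable, already for finite knowledge graphs with no ontology. It is also undecidable whether given summaries yield, in all arities, the same expansions as the whole dataset.

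**Keywords:** Nexus of similarity, Summary selectors, Polymorphisms, Essential arity, Decidability.

## 1. Introduction

### 1.1 Context

Entity set expansion starts from a few examples, the *seeds*, and looks for further items of the same kind. Amendola, Manna and Ricioppo [AMR24] gave this task a logical semantics. A *summary selector* assigns to each tuple of entities a relevant part of a knowledge base. The *essential expansion* of a set of seeds collects the tuples that satisfy, in their summaries, every conjunctive explanation common to the seeds. Adding one more tuple in all possible ways, and ordering the resulting expansions by inclusion, gives a taxonomy called the *expansion graph*.

Amendola, Cofone, Manna and Ricioppo [ACMR25] studied how to navigate this graph without building it. Their tasks SIM, PREC and INC ask whether two tuples lie in the same node, in comparable nodes, or in incomparable nodes. The cost depends on two parameters. For instance, SIM is NEXP-complete in general, NP-complete for a bounded number of seeds, and polynomial if the summaries are small as well.

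### 1.2 Working Example

Consider nine parks, one for each combination of three kinds and three countries. The dataset records the binary relations $\mathsf{sameKind}$, $\mathsf{otherKind}$, $\mathsf{sameCountry}$ and $\mathsf{otherCountry}$. A tuple is an itinerary through the parks.

Suppose first that every summary is the whole dataset. Then an itinerary is in the essential expansion exactly when it takes its sequence of kinds from one seed and its sequence of countries from one seed. This follows from Lemma 3.1 below and the classical fact that the idempotent polymorphisms of a triangle are projections. Two seeds therefore account for each answer, and $m$ seeds give at most $m^2$ answers.

Now omit the $\mathsf{otherKind}$ atoms from the summaries. Take parks $a,b$ of different kinds in one country, and $m\ge2$ seeds of length $m$, where the $i$-th seed has $b$ at position $i$ and $a$ elsewhere. The expansion now contains all $3^m$ itineraries in that country. The answer $\langle b,\dots,b\rangle$ needs every seed, since without the $i$-th seed the atom $\mathsf{sameKind}(x_i,a)$ becomes a shared property.

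### 1.3 Motivation

Bounding the seeds and replacing the knowledge base by summaries are the two steps that make navigation tractable. As the example shows, either step can change the answers. A designer would like to know in advance whether this happens for the knowledge base at hand.

Both concerns are close to questions raised in [ACMR25], which asks for structural conditions that ensure tractability and for a comparison of selectors. They cannot be settled by exhaustive testing. The knowledge base is finite, but tuples have arbitrary arity, so there are infinitely many sets of seeds.

### 1.4 Contribution

We consider *entity-wise* selectors, for which the summary of a tuple is the union of the summaries of its entities. A selective knowledge base is *tame* if a bounded number of seeds accounts for every answer in every arity, and *wild* otherwise. We prove the following.

1. **Dichotomy.** Over a fixed tame knowledge base, essential expansions have polynomial size and navigation takes polynomial time, for any number of seeds. Over a wild one, expansions can be exponential in the number and the arity of the seeds (Theorem 4.4).
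2. **Decidability.** Tameness is decidable for *closed* selectors, whose summaries contain the summaries of all the entities they mention (Theorem 6.6). By the same method, it is decidable whether the polymorphisms from one finite structure to another have bounded essential arity (Theorem 6.5).
3. **Undecidability.** For arbitrary entity-wise selectors, tameness is $\Sigma^0_1$-complete, already for binary predicates and an empty ontology (Theorem 7.2).
4. **Losslessness.** It is $\Pi^0_1$-complete to decide whether an entity-wise selector gives the same expansions as the whole dataset in all arities. This holds even if only two entities have a summary other than the whole dataset (Theorem 7.3).

The main tool is a purely combinatorial statement (Theorem 6.2). If a function over a finite set depends on sufficiently many variables, then there are functions that depend on arbitrarily many variables and have exactly the same small minors.

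## 2. Preliminaries

### 2.1 Structures and Formulas

We write $[m]=\{1,\dots,m\}$. A *structure* $A$ is a finite set of atoms, and $\mathrm{dom}\,A$ is the set of its terms. A *dataset* is a structure whose terms are constants, also called entities. The structure $A^\top$ extends $A$ with $\top(t)$ for every $t\in\mathrm{dom}\,A$. A *homomorphism* maps terms to terms and atoms to atoms. A *$\mathsf C$-homomorphism* also fixes all constants. Two atoms are adjacent if they share a term, and this defines connected components.

A *formula* $x_1,\dots,x_n\leftarrow\alpha_1,\dots,\alpha_s$ is a conjunctive query with constants and without equality atoms. Head variables may repeat, as they do in the canonical characterizations of [ACMR25]. The formula is *nearly connected* if each component of its body contains a head variable.

The *product* $A_1\otimes\dots\otimes A_m$ contains the atom $p(z^1,\dots,z^s)$ if and only if $p(z^1_i,\dots,z^s_i)\in A_i$ for all $i\in[m]$. Its terms are $m$-tuples, which we call *points*. A map on points is *idempotent* if it sends each diagonal point $(c,\dots,c)$ to $c$. A *polymorphism* from $A$ to $B$ is a homomorphism from a power $A^m$ to $B$.

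### 2.2 Functions and Minors

Let $E$ be a set of $q\ge 2$ elements. A *box* is a product $T_1\times\dots\times T_m$ of nonempty subsets of $E$. A *function over $E$* is a map $f$ from a box to $E$, and $T_i$ is the *sort* of its $i$-th variable.

A point is *sensitive* at $i$ if some change of its $i$-th coordinate changes the value of $f$. The variable $i$ is *essential* if some point is sensitive at $i$. A class of functions has *bounded essential arity* if the number of essential variables of its members is bounded.

Let $\pi$ be a partition of the variables in which each block has a single sort. The *minor* $f/\pi$ is obtained by identifying the variables of each block. We consider minors up to renaming of variables. An *$r$-minor* is a minor with at most $r$ variables. Two functions are *$r$-equivalent* if they have the same $r$-minors.

**Lemma 2.1.** *Let $f$ be a function over $E$.*

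*(a) There is a partition $\pi_0$ with at most $p_0(q,r)$ blocks such that $f/\pi$ is $r$-equivalent to $f$ for every refinement $\pi$ of $\pi_0$. The bound $p_0$ is computable.*

*(b) If $f$ has more than $k$ essential variables, then every partition with $p$ blocks has a refinement $\pi$, with at most $k+1+pq^{k+1}$ blocks, such that $f/\pi$ has more than $k$ essential variables.*

*Proof.* For (a), choose one partition for each $r$-minor of $f$, and take the common refinement of these and of the partition into sorts. The number of possible $r$-minors is computable from $q$ and $r$. For (b), choose $k+1$ essential variables and a sensitive point for each. Make these variables singleton blocks, and split the other blocks according to the coordinates of the chosen points. ∎

### 2.3 Ramsey Theorems and Tilings

We use the finite Ramsey theorem and the following form of the Graham–Rothschild theorem [GR71].

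> For all $q\le M$ and $c$ there is an $n$ with the following property. Whenever the partitions of $[n]$ into at most $q$ blocks are colored with $c$ colors, there is a partition of $[n]$ into $M$ blocks on whose coarsenings with at most $q$ blocks the color depends only on the number of blocks.

This form follows by applying the usual statement once for each number of blocks. In both theorems the required size is computable by search.

A *tiling instance* consists of a finite set $\Theta$ of tiles, horizontal and vertical matching relations, and a tile $\theta_{00}$. It is *solvable* if $\mathbb N\times\mathbb N$ can be tiled with $\theta_{00}$ at the origin. Solvability is $\Pi^0_1$-complete [Wan61, Büc62]. By König's lemma, an unsolvable instance already fails on some finite square at the origin.

Cutting each tile into four quarters preserves solvability. We may therefore assume that the instance comes with a correctly tiled block $(\theta_{ij})_{i,j\in\{0,1\}}$ that occupies the corner of every solution.

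## 3. Framework Overview

### 3.1 Units and Selectors

A *selective knowledge base* (SKB) $\mathcal S$ consists of a knowledge base over a finite set $E$ of entities and a selector $\varsigma$. We let $q=|E|\ge2$. For each tuple $\tau$ over $E$, the *summary* $\varsigma(\tau)$ is a $\top$-closed set of entailed atoms that mentions all the entities of $\tau$. The ontology matters only through the summaries.

The *support* of a tuple is the set of its entities. The selector is *entity-wise* if there are datasets $\varsigma(e)$, for $e\in E$, such that each tuple with support $T$ has the summary
$$\varsigma(T)=\bigcup_{e\in T}\varsigma(e).$$
**All selectors in this paper are entity-wise**, and are given by listing the datasets $\varsigma(e)$.

A selector is *closed* if $e'\in\mathrm{dom}\,\varsigma(e)$ implies $\varsigma(e')\subseteq\varsigma(e)$. For example, a selector is closed if it returns the whole dataset, or the connected component of $e$, or everything reachable from $e$ along directed arcs. Cutting the exploration at a fixed depth usually destroys closure.

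A *unit* $\mathbf U$ is a finite nonempty set of tuples of the same arity, its *seeds*.

### 3.2 Essential Expansions

A tuple $\tau$ is an *instance* of a formula if it is an answer to that formula over $\varsigma(\tau)$. An *explanation* of $\mathbf U$ is a nearly connected formula that has all the seeds as instances. The *essential expansion* $\mathit{ess}(\mathbf U)$ is the set of common instances of all explanations of $\mathbf U$. It is monotone in $\mathbf U$.

The tasks SIM, PREC and INC are fixed Boolean combinations of the tests $\tau\in\mathit{ess}(\mathbf U\cup\{\tau'\})$ and $\tau'\in\mathit{ess}(\mathbf U\cup\{\tau\})$ [ACMR25].

We use the canonical characterization of [AMR24] in the following form. Let $P$ be a product of summaries, with its points regarded as variables. Let $P^+$ consist of all atoms obtained from atoms of $P$ by replacing some occurrences, possibly none, of diagonal points $(c,\dots,c)$ by the constants $c$. For a set $Z$ of points, let $P^+[Z]$ be the union of the components of $P^+$ that meet $Z$. Note that an idempotent homomorphism defined on $P$ extends to a $\mathsf C$-homomorphism on $P^+$.

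**Lemma 3.1.** *Let $\tau_1,\dots,\tau_m$ list the seeds of an $n$-ary unit $\mathbf U$, possibly with repetitions, and let $P=\varsigma(\tau_1)\otimes\dots\otimes\varsigma(\tau_m)$. Let $Z$ be the set of the* columns *$z^j=(\tau_1[j],\dots,\tau_m[j])$. Then $\tau\in\mathit{ess}(\mathbf U)$ if and only if some $\mathsf C$-homomorphism $h:P^+[Z]\to\varsigma(\tau)$ satisfies $h(z^j)=\tau[j]$ for all $j\in[n]$.*

*Proof.* The formula $\varphi$ with head $z^1,\dots,z^n$ and body $P^+[Z]$ is nearly connected, and the projections show that it explains $\mathbf U$. Let $\psi$ be any explanation, with witnessing homomorphisms $g_1,\dots,g_m$. Map each variable $x$ of $\psi$ to $(g_1(x),\dots,g_m(x))$ and each constant to itself. This sends the head of $\psi$ to that of $\varphi$, and its body into $P^+$. By near-connectedness the image lies in $P^+[Z]$. Hence $\mathit{ess}(\mathbf U)$ is the set of instances of $\varphi$. ∎

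We call such an $h$ a *witness* for $\tau$.

## 4. Counting Seeds

### 4.1 Two Static Tasks

**Definition 4.1.** The *seed number* $\sigma(\mathcal S)$ is the least $k$ such that, for every unit $\mathbf U$ of any arity and every $\tau\in\mathit{ess}(\mathbf U)$, some unit $\mathbf U'\subseteq\mathbf U$ with at most $k$ seeds has $\tau\in\mathit{ess}(\mathbf U')$. The SKB is *tame* if such a $k$ exists, and *wild* otherwise.

| Problem | Input | Question |
|---|---|---|
| TAME | an SKB $\mathcal S$ | is $\mathcal S$ tame? |
| LOSSLESS | a dataset $D$ and a selector $\varsigma$ | does every unit have the same essential expansion under $\varsigma$ as under the selector that always returns $D^\top$? |

### 4.2 Reformulation via Operations

To a box $\Omega=T_1\times\dots\times T_m$ we attach the product $P=\varsigma(T_1)\otimes\dots\otimes\varsigma(T_m)$. A function $f:\Omega\to E$ is an *operation* of $\mathcal S$ if it extends to a $\mathsf C$-homomorphism $P^+[\Omega]\to\varsigma(\mathrm{im}\,f)$.

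In general $P$ has points outside $\Omega$. They constrain $f$, but their values are not part of $f$. These hidden points are the source of undecidability in Section 7.

**Lemma 4.2.** *Let $\Omega$ and $\Omega'$ be boxes with sorts $T_1,\dots,T_m$ and $T'_1,\dots,T'_{m'}$ and products $P$ and $P'$. Let $\rho:[m]\to[m']$ satisfy $T'_{\rho(i)}=T_i$ for all $i$. Then $z\mapsto z\circ\rho=(z_{\rho(1)},\dots,z_{\rho(m)})$ defines a $\mathsf C$-homomorphism $P'^+[\Omega']\to P^+[\Omega]$.*

*Proof.* The map sends atoms of $P'$ to atoms of $P$, the diagonal point of $c$ to the diagonal point of $c$, and $\Omega'$ into $\Omega$. Homomorphisms preserve connectedness. ∎

**Lemma 4.3.** *If a box meets two components of its product, then there are operations with arbitrarily many essential variables that use only the sorts of that box.*

*Proof.* Two points $z,z'$ of the box lie in different components and differ in just one coordinate, say the first. Consider the box $T_1^{k+1}\times T_2\times\dots\times T_m$, with the copies of $T_1$ numbered $0,\dots,k$. Let $y^0$ have $z_1$ in every copy and agree with $z$ elsewhere. For $i\in[k]$, obtain $y^i$ from $y^0$ by putting $z'_1$ in copy $i$.

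Forgetting all copies except $i$ maps $y^i$ to $z'$ and every other $y^j$ to $z$. So $y^0,\dots,y^k$ lie in distinct components. Define $h$ as the projection to copy $i$ on the component of $y^i$, and as the projection to copy $0$ on all remaining components.

Then $h$ is an idempotent homomorphism into $\varsigma(T_1)$, and it maps the new box onto $T_1$. Its restriction to that box is thus an operation. Since $h(y^i)=z'_1\ne z_1=h(y^0)$, the copies $1,\dots,k$ are essential. ∎

**Theorem 4.4.** *Let $\mathcal S$ be an SKB with an entity-wise selector. Then $\mathcal S$ is tame if and only if its operations have bounded essential arity. Moreover:*

*(i) If $\sigma(\mathcal S)=k$, then every operation has at most $k$ essential variables, and $|\mathit{ess}(\mathbf U)|\le q^{q^k}|\mathbf U|^k$ for every unit. For fixed $\mathcal S$, one can compute $\mathit{ess}(\mathbf U)$ and decide SIM, PREC and INC in polynomial time.*

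*(ii) If $\mathcal S$ is wild, then for infinitely many $k$ there is a unit with at most $2k+2^q$ seeds and arity at most $k+2q$ whose essential expansion has at least $2^k$ tuples.*

*Proof.* We begin with (i). Given an operation $f$, use all the points of its box as columns. The table of $f$ is in the essential expansion of the resulting unit, and hence in that of at most $k$ seeds. By Lemma 3.1 equal columns receive equal entities, so $f$ depends on at most $k$ variables.

A unit with at most $k$ seeds has at most $q^k$ distinct columns, so its expansion has at most $q^{q^k}$ tuples. There are at most $|\mathbf U|^k$ such subunits, which gives the bound. Membership in the expansion of a subunit depends only on the set of pairs $(z^j,\tau[j])$, so it can be read from a fixed finite table. This gives the algorithms.

Next, suppose that all operations have at most $k$ essential variables, and let $h$ be a witness for $\tau\in\mathit{ess}(\mathbf U)$. By Lemma 4.3, $h$ is defined on the whole box of the supports of the seeds. Its restriction $f$ to that box has an image containing the support of $\tau$, so $f$ is an operation.

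Let $I$ consist of the essential variables of $f$ and one variable of each sort. Let $\rho:[m]\to I$ preserve sorts and fix $I$ pointwise. By Lemma 4.2, $z\mapsto h(z\circ\rho)$ is a witness for $\tau$ over the seeds indexed by $I$. Hence $\sigma(\mathcal S)\le k+2^q$.

Finally, suppose that the essential arity is unbounded, and let $f$ be an operation with $k$ essential variables. Form a box with two copies of each essential variable, and one variable for each sort of the inessential ones. Each $\varepsilon\in\{0,1\}^k$ selects one copy of each essential variable and so defines a function $f_\varepsilon$ on this box. By Lemma 4.2, $f_\varepsilon$ extends to a $\mathsf C$-homomorphism into $\varsigma(\mathrm{im}\,f)$. Choose the following columns:

- at most $q$ points that give each row its full sort as support;
- for each value of $f$, a point on which every $f_\varepsilon$ takes that value;
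- for each essential variable $i$, a point on which the two copies agree except at $i$, and on which the two choices at $i$ give different values.

Applying the functions $f_\varepsilon$ to these columns gives $2^k$ distinct tuples with support $\mathrm{im}\,f$. By Lemma 3.1 they all lie in the essential expansion of the rows. This proves (ii). ∎

## 5. Overview of the Computational Results

### 5.1 Organization and Techniques

| Problem | Restriction | Status | Theorem |
|---|---|---|---|
| bounded essential arity of polymorphisms | finite structures | decidable | 6.5 |
| TAME | closed selectors | decidable | 6.6 |
| TAME | entity-wise selectors | $\Sigma^0_1$-complete | 7.2 |
| LOSSLESS | entity-wise selectors | $\Pi^0_1$-complete | 7.3 |

For the upper bounds, Ramsey's theorem turns a function with many essential variables into a function on words that has a neutral letter. Either a bounded automaton computes this word function, or two prefixes are distinguished by a long suffix and by no shorter one. In the first case we run the automaton on longer words. In the second case, neutralizing any part of the suffix erases the distinction. This property survives the identification of variables, so the Graham–Rothschild theorem can make the function uniform without making its variables inessential.

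For the lower bounds, the visible part of an operation is a parity function. The hidden part must compare the powers of two that divide the sizes of sets of seeds. Two local axioms then force a successor chain whose length grows with the number of essential variables, and this chain indexes a tiling.

### 5.2 Positioning within the Literature

The complexity of a single membership or definability test is treated in [Wil10, tCD15, ACMR25]. Our tasks quantify over all tests on one knowledge base. The passage from expansions to operations adapts the Galois correspondences of Geiger [Gei68] and Pippenger [Pip02].

Bounded essential arity is a standard source of hardness for promise constraint satisfaction [AGH17, BBKO21]. For the polymorphisms between finite structures, it is equivalent to finite generation as a minion [Juh25]. Kearnes and Kiss [KK99] studied the corresponding property of the term operations of a finite algebra. Work on the arity gap [Wil96, CL07] bounds how many essential variables are lost by an identification, whereas Theorem 6.2 creates new ones. To our knowledge, neither Theorem 6.2 nor Theorem 6.5 was known.

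Several ingredients are borrowed. Lemma 6.1 is Simon's sensitivity argument [Sim83] for arbitrary alphabets. The automaton is obtained by the Myhill–Nerode construction. Decidability through canonical functions goes back to Bodirsky, Pinsker and Tsankov [BPT13].

The closest lower bounds are those of Larrauri [Lar25], who encodes tilings to show that several properties of polymorphisms, such as the existence of cyclic or weak near-unanimity ones, are undecidable. We also encode tilings, but we have no symmetry identities to rely on and must recover the grid from parity alone. A similar contrast between total and partial visibility is known for near-unanimity terms: their existence is decidable [Mar09], while their existence on a given subset is not, by results of McKenzie and Maróti [Mar07].

## 6. Pumping Functions and Deciding Tameness

### 6.1 A Pumping Theorem

**Lemma 6.1.** *If every point is sensitive at no more than $s$ variables, then $f$ has at most $sq^{2s}$ essential variables.*

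*Proof.* Let $Y$ be a nonempty subset of a box. Call $j$ an *exit* of $y\in Y$ if some change of coordinate $j$ takes $y$ out of $Y$. We claim that if every point of $Y$ has at most $d$ exits, then $Y$ has density at least $q^{-d}$.

We use induction on the dimension, and slice $Y$ along the last coordinate. If all slices are nonempty, each has density at least $q^{-d}$. Otherwise the last coordinate is an exit of every point. A nonempty slice then has density at least $q^{-(d-1)}$, and the claim follows.

Let $i$ be essential. Choose letters $a,b$ such that $Y=\{y: f(y,a)\ne f(y,b)\}$ is nonempty, where $y$ ranges over the other coordinates. At each exit of $y$, one of $(y,a)$ and $(y,b)$ is sensitive, so $y$ has at most $2s$ exits. Hence a uniformly random point is sensitive at $i$ with probability at least $q^{-2s}$. These probabilities sum to at most $s$. ∎

**Theorem 6.2 (Pumping).** *There is a computable function $N(q,r)$ with the following property. If a function $f$ over a $q$-element set has more than $N(q,r)$ essential variables, then for every $k$ some function that is $r$-equivalent to $f$ has at least $k$ essential variables.*

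*Proof.* We choose the constants in the following order.

- Let $p=q\cdot p_0(q,r)$ and $M=\max(q,r)$.
- Let $n$ be given by the Graham–Rothschild theorem for $q$, $M$ and $q^{q^{p+q^2+q}}$ colors.
- Let $\kappa=qn$, $\;Q=q^{q^{\kappa+1}}$ and $L=\kappa+2^rQ^{q^r}$.
- Let $R$ be such that every coloring of the $L$-subsets of an $R$-set with $q^{q^{p+L}}$ colors has a homogeneous set of size $2L$.
- Let $s=pq(R+1)$ and $N(q,r)=sq^{2s}$.

**Step 1: a function on words.** By Lemma 6.1, some point $z$ is sensitive at more than $s$ variables. Refine the partition $\pi_0$ of Lemma 2.1(a) according to the coordinates of $z$. The result $\pi$ has at most $p$ blocks. We call the variables $\bar x$ of $f/\pi$ *parameters*, and write $\bar a$ for their values at $z$.

By the pigeonhole principle, there are a letter $b$ and $R+1$ variables in one block such that changing any one of them to $b$ changes $f(z)$. Call this block $x_0$, and let $T$ be its sort. Let $W$ consist of $R$ of these variables, in a fixed order. For $S\subseteq W$, let $f_S(\bar x,y_1,\dots,y_{|S|})$ be the minor obtained by splitting the variables of $S$ off the block $x_0$ as singletons.

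By Ramsey's theorem, there is $H\subseteq W$ of size $2L$ such that $f_S$ is the same function for all $L$-subsets $S$ of $H$. Let $H_0$ be the first half of $H$. Any $S\subseteq H_0$ can be completed to an $L$-set by elements of the second half, and these can be identified with $x_0$ again. So, for $S\subseteq H_0$, the function $f_S$ depends only on $|S|$.

For parameter values $\bar c$ and a word $w$ over $T$ of length at most $L$, put $F(\bar c,w)=f_S(\bar c,w)$, where $S\subseteq H_0$ and $|S|=|w|$. Let $c_0$ denote the value of $x_0$ in $\bar c$, and let $\epsilon$ be the empty word. Then:

- **(P1)** For each $\ell\le L$, the restriction of $F$ to words of length $\ell$ is a minor of $f$. For $\ell=0$ it is $f/\pi$.
- **(P2)** Deleting an occurrence of $c_0$ from $w$ does not change $F(\bar c,w)$.
- **(P3)** $F(\bar a,b)\ne F(\bar a,\epsilon)$.

Property (P2) holds because a variable with value $c_0$ can be returned to the block $x_0$.

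It now suffices to construct, for each $k\ge1$, a function $g_k$ such that $g_k$ has at least $k$ essential variables, $f/\pi$ is a minor of $g_k$, and every $r$-minor of $g_k$ is a minor of $f$. Since $f/\pi$ is $r$-equivalent to $f$, the last two properties make $g_k$ $r$-equivalent to $f$.

For words $u,u'$ of length at most $L-\kappa$, write $u\approx_{\bar c}u'$ if $F(\bar c,uw)=F(\bar c,u'w)$ for all $w$ of length at most $\kappa$. This equivalence relation has at most $Q$ classes. We distinguish two cases.

**Step 2: a long distinguishing suffix.** Suppose that for some $\bar c$ there are words $u\approx_{\bar c}u'$ of length less than $L-\kappa$, and a word $w$ of length $\kappa+1$, with $F(\bar c,uw)\ne F(\bar c,u'w)$. By (P2) we may pad with $c_0$ and assume $|u|=|u'|$.

Some letter $d$ occurs at least $n$ times in $w$. Keep $n$ of these positions as variables $y_1,\dots,y_n$. Group the other positions according to the pair of letters that they carry in $uw$ and $u'w$, and treat the groups as at most $q^2$ further parameters. This gives a minor $G(\bar x',y_1,\dots,y_n)$ of $f$ and two parameter values $\bar c',\bar c''$ such that
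$$G(\bar c',d^n)\ne G(\bar c'',d^n),\qquad G(\bar c',y)=G(\bar c'',y)\ \text{ whenever $y$ contains $c_0$}. \tag{1}$$
The equality holds because deleting $c_0$ leaves a suffix of length $\kappa$.

Color each partition of $[n]$ into $j\le q$ blocks by the function of $\bar x'$ and $j$ further variables that it induces from $G$, ordering the blocks by their least elements. The Graham–Rothschild theorem gives a partition into $M$ blocks, and hence a minor $G'(\bar x',y_1,\dots,y_M)$, of the form
$$G'(\bar x',y)=\gamma(\bar x',\mathrm{first}(y)).$$
Here $\mathrm{first}(y)$ lists the distinct letters of $y$ in order of first occurrence. Since $M\ge q$, the map $\gamma$ is defined on all such lists. Define $g_k(\bar x',y_1,\dots,y_k)=\gamma(\bar x',\mathrm{first}(y))$, so that $g_M=G'$.

Property (1) passes to $\gamma$ and so to $g_k$. Changing any letter of $d^k$ to $c_0$ turns a disagreement between $\bar c'$ and $\bar c''$ into an agreement. Hence every $y_i$ is essential. Identifying all the $y_i$ and the new parameters with $x_0$ gives the same function for $g_k$ as for $g_M$, namely $f/\pi$.

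An $r$-minor of $g_k$ substitutes variables for the parameters and a word $\xi$ of variables for $y$, using at most $r$ variables in total. Deleting or appending a repeated occurrence of a variable in $\xi$ does not change the minor. Since $r\le M$, we can give $\xi$ length $M$. So the minor is a minor of $G'$, and hence of $f$.

**Step 3: an automaton.** Suppose that the case of Step 2 does not occur. Then, for all $\bar c$, all words $u,u'$ of length less than $L-\kappa$, and all letters $e$,
$$u\approx_{\bar c}u'\ \text{ implies }\ ue\approx_{\bar c}u'e. \tag{2}$$
A word whose length is between $Q$ and $L-\kappa$ has two equivalent prefixes, so by (2) it is equivalent to a shorter word. Every class therefore has a representative of length less than $Q$.

By (2), the classes are the states of a deterministic automaton $\mathcal A_{\bar c}$ with initial state $[\epsilon]$, transitions $[u]\mapsto[ue]$, and output $F(\bar c,u)$ at $[u]$. This automaton computes $F(\bar c,w)$ whenever $|w|\le L-\kappa$. By (P2), the letter $c_0$ fixes every state.

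Let $g_k(\bar c,w)$ be the output of $\mathcal A_{\bar c}$ on $w\in T^k$. Identifying all the word variables with $x_0$ gives $f/\pi$. By (P3), changing any letter of $a_0^k$ to $b$ changes $g_k(\bar a,\cdot)$. So all $k$ word variables are essential.

Consider an $r$-minor of $g_k$, given as above by a word $\xi$ of variables. Each of its at most $q^r$ valuations determines an automaton and an input word. For each prefix of $\xi$, record the set of variables seen and the state reached under every valuation. There are at most $2^rQ^{q^r}=L-\kappa$ possible records.

Removing the factor between two equal records leaves the final record, and hence the minor, unchanged. We may thus assume $|\xi|\le L-\kappa$. On such words the automata compute $F$, so by (P1) the minor is a minor of $f$. ∎

**Remark 6.3.** The threshold cannot avoid the Graham–Rothschild numbers. Let $2\le j<M$. Suppose that a 2-coloring of the $j$-block partitions of $[n]$ is nonconstant on the coarsenings of every $M$-block partition. Let $f$ map a word in $[j]^n$ to its set of letters and, if all $j$ letters occur, to the color of the partition it induces. All $n$ variables of $f$ are essential. Every function that is $M$-equivalent to $f$ defines a coloring of the same kind, so it has boundedly many variables. Hence $N(2^{j+1},M)\ge n$.

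### 6.2 Bounded Essential Arity

**Corollary 6.4.** *Given $E$, $r$, and a membership algorithm for a class $\mathcal C$ of functions over $E$ that is closed under $r$-equivalence, one can decide whether $\mathcal C$ has bounded essential arity.*

*Proof.* Let $N=N(q,r)$. By Theorem 6.2, $\mathcal C$ has unbounded essential arity if and only if some member has more than $N$ essential variables. By Lemma 2.1, if there is such a member, then there is one with at most $N+1+p_0(q,r)q^{N+1}$ variables. We test all functions of that size. ∎

**Theorem 6.5.** *Given finite structures $A$ and $B$, it is decidable whether the polymorphisms from $A$ to $B$ have bounded essential arity.*

*Proof.* Let $\omega$ be the maximum arity of a predicate, and let $r=|\mathrm{dom}\,A|^\omega$. Regard polymorphisms as functions whose variables all have sort $\mathrm{dom}\,A$. Minors of polymorphisms are polymorphisms.

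Conversely, suppose that such a function fails to preserve an atom of $A^m$. Group its variables by the coordinates of the at most $\omega$ points of that atom. This gives an $r$-minor that is not a polymorphism. Hence the polymorphisms are closed under $r$-equivalence, and Corollary 6.4 applies. ∎

### 6.3 Closed Selectors (TAME problem)

**Theorem 6.6.** *TAME is decidable for closed entity-wise selectors.*

*Proof.* Call a sort $T$ *closed* if $T=\mathrm{dom}\,\varsigma(T)$. Since the selector is closed, for every $T$ the set $\bar T=\mathrm{dom}\,\varsigma(T)$ is a closed sort with $\varsigma(\bar T)=\varsigma(T)$. A box with closed sorts contains all the points of its product. Let $\mathcal C$ be the class of operations on such boxes. Membership in $\mathcal C$ is decidable.

We first show that $\mathcal S$ is tame if and only if $\mathcal C$ has bounded essential arity. One direction is part of Theorem 4.4. For the other, suppose that $\mathcal C$ is bounded. By Lemma 4.3, applied to closed sorts, every product of summaries is connected. So the homomorphism that extends an arbitrary operation $f$ is defined on all of $\bar T_1\times\dots\times\bar T_m$. Its restriction to this box has an image containing $\mathrm{im}\,f$, and so belongs to $\mathcal C$. Thus every operation is a restriction of a member of $\mathcal C$, and Theorem 4.4 gives tameness.

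It remains to show that $\mathcal C$ is closed under $r$-equivalence for $r=2^qq^{2\omega}$, where $\omega$ is the maximum arity of a predicate. Let $f\in\mathcal C$, and let $g$ be $r$-equivalent to $f$, with box $\Omega$ and product $P$. The sorts and each value of a function appear in a minor with at most $2^qq$ variables. So $g$ has the same sorts and the same image as $f$.

Let $\alpha\in P^+[\Omega]$. Then $\alpha$ contains a point, or it shares a constant with an atom $\alpha'$ that contains a point. Indeed, if $\alpha$ has only constants, then one of them occurs in an atom of arity at least two, and in that atom the other positions can be restored to points.

Group the variables of $g$ by their sort and by the coordinates of the points of $\alpha$ and, if it is needed, $\alpha'$. This gives an $r$-minor $g'$ with box $\Omega'$ and product $P'$. By construction, $\alpha$ is the image of an atom of $P'^+[\Omega']$ under the map of Lemma 4.2.

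The function $g'$ is also a minor of $f$. By Lemma 4.2, $g'$ together with the identity on constants maps $P'^+[\Omega']$ into $\varsigma(\mathrm{im}\,f)$. Hence $g$ maps $\alpha$ into $\varsigma(\mathrm{im}\,g)$. So $g\in\mathcal C$, and Corollary 6.4 applies. ∎

## 7. Undecidability

### 7.1 A Gadget for the Lower Bounds

Fix a tiling instance as in Section 2.3. Let $T=\{t_0,t_1\}$, and let $\Lambda=\{0,1\}^3\times\Theta$ be a set of *labels*. For $i,j\in\{0,1\}$ put $\lambda_{ij}=(i,j,s_{ij},\theta_{ij})$, where $s_{ij}=1$ exactly when $(i,j)=(0,1)$.

We identify a set $X\subseteq[m]$ with its characteristic vector in $T^m$, and call this a *set point*. We identify a pair $(X,Y)$ with the point whose $k$-th coordinate is $\lambda_{ij}$, where $i$ and $j$ record whether $k\in X$ and whether $k\in Y$. We call this a *pair point*.

Let $h$ map set points to $T$ and pair points to $\Lambda$. We read $h(X)$ as a bit. We write $\mathrm{succ}(X,Y)$ if the third component of $h(X,Y)$ is $1$, and $\mathrm{tile}(X,Y)$ for its fourth component. Consider the following axioms, quantified over all subsets of $[m]$.

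- **(A1)** $h(\emptyset)=0$.
- **(A2)** If $X,Y,Z$ are pairwise disjoint with union $[m]$, then $h(X)+h(Y)+h(Z)$ is odd.
- **(A3)** If $h(X)=1$, then $\mathrm{succ}(\emptyset,X)$.
- **(A4)** Let $X_1,X_2,X_3$ be pairwise disjoint. If $\mathrm{succ}(Z,Y)$ and $\mathrm{succ}(Z,X_i)$ for $i=1,2,3$, then $\mathrm{succ}(Y,X_i\cup X_j)$ for some $i<j$.
- **(A5)** $\mathrm{tile}(\emptyset,\emptyset)=\theta_{00}$.
- **(A6)** If $\mathrm{succ}(X,X')$, then $\mathrm{tile}(X,Y)$ and $\mathrm{tile}(X',Y)$ match horizontally, and $\mathrm{tile}(Y,X)$ and $\mathrm{tile}(Y,X')$ match vertically.

Each axiom becomes a predicate, with one argument for each set or pair at which the axiom evaluates $h$. The arity is at most seven. We define two structures over these predicates.

- The atoms of $A$ are obtained by instantiating the set variables with subsets of $[1]$, subject to the disjointness and union requirements of (A2) and (A4). The domain of $A$ consists of $T$ and the four labels $\lambda_{ij}$.
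- The atoms of $B$ are all the lists of values that satisfy the axiom, with values in $T$ for sets and in $\Lambda$ for pairs.

For example, for (A2) the structure $A$ has the three atoms with exactly one $t_1$, and $B$ also has the atom on $(t_1,t_1,t_1)$.

Unions and disjointness are determined coordinatewise. So the atoms of $A^m$ are exactly the instantiations by subsets of $[m]$, and $h$ is a homomorphism $A^m\to B$ if and only if it satisfies the axioms.

**Lemma 7.1.**

*(a) $A\subseteq B$, and every power $A^m$ is connected.*

*(b) If $h$ satisfies (A1) and (A2), there is a set $I(h)$ of odd size with $h(X)=|X\cap I(h)|\bmod 2$ for all $X$.*

*(c) If the instance is solvable, then for every odd $m$ there is an idempotent homomorphism $h:A^m\to B$ with $I(h)=[m]$.*

*(d) If the instance is unsolvable, then $|I(h)|$ is bounded over all $m$ and all homomorphisms $h:A^m\to B$.*

*Proof.* For (b), axioms (A1) and (A2) give $h(X)+h([m]\setminus X)\equiv1 \pmod 2$. Applying (A2) again shows that $h$ is additive modulo $2$ on disjoint sets, with $h([m])=1$.

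For (c), put $\ell(\emptyset)=0$. For $X\neq\emptyset$ put $\ell(X)=j+1$, where $2^j$ is the largest power of two dividing $|X|$. Define $h$ as follows:

- $h(X)$ is the parity of $|X|$;
- the first two components of $h(X,Y)$ are the parities of $|X|$ and $|Y|$;
- $\mathrm{succ}(X,Y)$ holds exactly when $\ell(Y)=\ell(X)+1$;
- $\mathrm{tile}(X,Y)$ is the tile of a fixed solution at position $(\ell(X),\ell(Y))$.

All axioms except (A4) are immediate. Under the hypothesis of (A4), the sets $Y,X_1,X_2,X_3$ have a common level $j+1$. So the three numbers $|X_i|/2^j$ are odd. Two of them agree modulo $4$, and their sum is $2$ modulo $4$. The corresponding union has level $j+2$, as required. Since $\ell([m])=1$, the map $h$ is idempotent.

For (a), take $m=1$ in this construction. It uses only the corner block, which is correctly tiled in every instance, and it gives the identity map. Hence $A\subseteq B$. In $A^m$, the atoms of (A2) connect $X$ to $\emptyset$, those of (A3) connect $Y$ to $(\emptyset,Y)$, and those of (A6) connect $(\emptyset,Y)$ to $(X,Y)$.

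For (d), suppose $|I(h)|\ge3^n$. Call $Y$ a successor of $X$ if $\mathrm{succ}(X,Y)$. By (A3), the singletons of $I(h)$ give $Z_0=\emptyset$ at least $3^n$ pairwise disjoint successors.

Suppose that $j<n$ and that $Z_j$ has $3^{n-j}$ pairwise disjoint successors. Let $Z_{j+1}$ be one of them. Split the successors into triples and apply (A4) to each triple, with $Z=Z_j$ and $Y=Z_{j+1}$. This gives $3^{n-j-1}$ pairwise disjoint successors of $Z_{j+1}$.

We obtain a successor chain $Z_0,\dots,Z_n$. By (A5) and (A6), the tiles $\mathrm{tile}(Z_i,Z_j)$ form a correct square of side $n+1$ with $\theta_{00}$ at the origin. For an unsolvable instance this bounds $n$. ∎

### 7.2 Arbitrary Entity-wise Selectors (TAME problem)

The next reduction gives every entity a binary code that points into $T$. The gadget then forces every answer to be a sum of seeds.

**Theorem 7.2.** *For entity-wise selectors, TAME is $\Sigma^0_1$-complete. Hardness holds for an empty ontology and binary predicates besides $\top$. No computable function of $\mathcal S$ bounds the seed number of all tame SKBs.*

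*Proof.* We start with membership. Suppose that an operation has more than $k$ essential variables. Partition its variables by sort and by the coordinates of at most $q$ points that attain all its values, and apply Lemma 2.1(b). The resulting minor has the same image, so it is an operation by Lemma 4.2. It has more than $k$ essential variables, and its number of variables is computably bounded.

Hence, for a given $k$, one can decide whether all operations have at most $k$ essential variables. By Theorem 4.4, TAME is in $\Sigma^0_1$, and a computable bound on the seed number would make it decidable.

For hardness, we build an SKB that is tame if and only if the tiling instance is unsolvable. Regard each atom of $B$ as a new entity. For $F\subseteq B$ put
$$F^\flat=\{\,p_j(\alpha,a_j):\ \alpha=p(a_1,\dots,a_s)\in F,\ j\in[s]\,\},$$
where the $p_j$ are new binary predicates. Extend $\mathrm{dom}\,B^\flat$ by fresh entities, called *plain*, to a set $E$ of size $2^d$ in which more than half of the entities are plain. Identify $E$ with the vector space $\mathbb F_2^d$ in any way, and let
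$$\beta(e)=\{\mathsf{bit}_j(e,t_{e[j]}):j\in[d]\},\qquad D=B^\flat\cup\bigcup_{e\in E}\beta(e).$$
The summary of a plain entity $e$ is $(A^\flat\cup\beta(e))^\top$. Every other entity has the summary $D^\top$.

*Suppose that the instance is unsolvable.* Let $h$ be a witness for $\tau\in\mathit{ess}(\{\tau_1,\dots,\tau_m\})$. Every summary contains $A^\flat$, so the product contains $(A^\flat)^m$. Each column $z$ is joined by $\mathsf{bit}_j$ to the set point $\{i:z_i[j]=1\}$. By Lemma 7.1(a), $h$ is therefore defined on all of $(A^\flat)^m$.

For an atom $p(y^1,\dots,y^s)$ of $A^m$, the point formed by its coordinate atoms must be mapped to the entity $p(h(y^1),\dots,h(y^s))\in B$. So $h$ restricts to a homomorphism $A^m\to B$. The $\mathsf{bit}_j$ atoms now give $\tau=\sum_{i\in I(h)}\tau_i$. By Lemma 7.1(d), $|I(h)|$ is at most a constant $c$. Hence $|\mathit{ess}(\mathbf U)|\le|\mathbf U|^c$ for every unit, and $\mathcal S$ is tame by Theorem 4.4(ii).

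*Suppose that the instance is solvable.* Let $m$ be odd, let $\tau_1,\dots,\tau_m$ consist of plain entities, and suppose that $\tau=\sum_i\tau_i$ contains an entity that is not plain. We claim that $\tau\in\mathit{ess}(\{\tau_1,\dots,\tau_m\})$. Define $h$ on the product as follows:

- a point of plain entities goes to the sum of its coordinates;
- set points and pair points are mapped as in Lemma 7.1(c);
- a point formed by $p$-atoms of $A$ represents an atom of $A^m$, and goes to the image of that atom in $B$;
- every other point occurs only in $\top$-atoms, and goes to its first coordinate.

This is an idempotent homomorphism into $\varsigma(\tau)=D^\top$ that maps the columns to $\tau$. The claim follows.

Since more than half of the vectors are plain, every vector is a sum of two plain ones. So there are plain $a,b,c$ whose sum is not plain, and necessarily $a\ne b$. For $m\ge4$, take $m$ seeds of arity $m+1$. In the first $m$ positions, $\tau_i$ has $b$ at position $i$ and $a$ elsewhere. The last column is $(a,b,c,a,\dots,a)$.

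For every set $I\subseteq[m]$ of odd size that contains $\{1,2,3\}$, the sum $\sum_{i\in I}\tau_i$ ends in $a+b+c$. By the claim and monotonicity, it lies in the essential expansion. Among its first $m$ positions it has $b$ exactly on $I$. This gives $2^{m-4}$ distinct tuples, so $\mathcal S$ is wild by Theorem 4.4(i). ∎

### 7.3 Summaries versus the Whole Dataset (LOSSLESS problem)

In the last reduction, two summaries omit the part of the gadget that carries the tiling. The omission goes unnoticed exactly when that part can always be filled in.

**Theorem 7.3.** *For entity-wise selectors, LOSSLESS is $\Pi^0_1$-complete. Hardness holds for predicates of arity at most seven, and for selectors that give the whole dataset to all but two entities.*

*Proof.* Each single unit can be checked, so the problem is in $\Pi^0_1$. For hardness, we build a selector that is lossless if and only if the tiling instance is solvable.

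Call the atoms of (A1) and (A2) *outer*, and those of (A3)–(A6) *inner*. Let $B'$ be a copy of $B$ disjoint from $A$, in which $T$ becomes $T'=\{t'_0,t'_1\}$. Let $E=\mathrm{dom}\,A\cup\mathrm{dom}\,B'$. The dataset $D$ consists of $A\cup B'$, all $\top$-atoms, and the following atoms:

- $\mathsf{leq}(e,e)$ for all $e\in E$, and $\mathsf{leq}(t'_0,t'_1)$;
- $\mathsf{same}(x,y)$, unless $\{x,y\}=T$;
- $\mathsf{horn}(x,y,z)$, unless $x,y\in T$ and $z\notin T$.

The summary of $t_0$ and of $t_1$ is $D$ without the inner atoms of $A$. All other summaries are $D$. Call a tuple *small* if its support is contained in $T$. We write $\mathit{ess}_\varsigma$ and $\mathit{ess}_D$ for the expansions under this selector and under the whole dataset.

For either selector, a product has all of $E^m$ as its points and is connected through $\mathsf{same}$. Every witness is idempotent, because $\mathsf{leq}$ is reflexive and antisymmetric. Note also that $\mathsf{same}$ and $\mathsf{horn}$ do not distinguish between entities outside $T$.

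*Values in $T$.* Let $h$ be a witness for either selector, and put $J(z)=\{i:z_i\in T\}$. By $\mathsf{horn}$, if $h(x),h(y)\in T$ and $J(z)\supseteq J(x)\cap J(y)$, then $h(z)\in T$. Together with idempotence, this gives a nonempty set $J_0$ such that
$$h(z)\in T\iff J(z)\supseteq J_0. \tag{3}$$
By $\mathsf{same}$, such a value does not change when the coordinates outside $J_0$ are replaced by $t'_0$. So it depends only on the coordinates in $J_0$.

On $T^m$, the map $h$ is the parity of an odd set. This set is a singleton $\{i\}$, since otherwise an atom of (A2) would be mapped to $(t_1,t_1,t_1)$. Hence $i\in J_0$, and $h(z)=z_i$ whenever $h(z)\in T$. In particular, a small tuple lies in an expansion only if it is a seed.

It follows that $\mathit{ess}_D(\mathbf U)\subseteq\mathit{ess}_\varsigma(\mathbf U)$ always holds. Indeed, a tuple that is not small has the summary $D$, and its witness restricts to the smaller product.

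*Suppose that the instance is solvable.* Let $h$ be a witness for $\tau\in\mathit{ess}_\varsigma(\mathbf U)$. We repair $h$ so that it becomes a homomorphism $D^m\to D$. Each atom missing from the product is an inner atom of a *part* $F_1\otimes\dots\otimes F_m$, where each $F_i$ is $A$ or $B'$, and $F_i=A$ for some small seed $\tau_i$.

Fix such a part. Call a point of the part a set point if all its coordinates are in $T\cup T'$, and a label point if all its coordinates are labels. All outer atoms are present, so $h$ maps the set points into $T$ or into $T'$. By Lemma 7.1(b), it acts on them as the parity of an odd set $I$. There are three cases.

1. The values lie in $T$. Then $I=\{i\}$ and $F_i=A$, since otherwise an atom of (A2) is mapped to $(t_1,t_1,t_1)$. Redefine $h$ on the label points as the $i$-th projection.
2. The values lie in $T'$, and $F_i=B'$ for some $i\in I$. If $I$ had another element $j$, the atom $\mathsf{leq}(\{j\},\{i,j\})$ would be mapped to $\mathsf{leq}(t'_1,t'_0)$. So $I=\{i\}$, and we again use the $i$-th projection.
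3. The values lie in $T'$, and $F_i=A$ for all $i\in I$. On the label points, project to the coordinates in $I$ and apply Lemma 7.1(c), with values in $B'$.

In each case $h$ now preserves all the atoms of the part. The redefined points are not columns, because a small seed contains no label. They occur in no outer atom, and in $\mathsf{leq}$ only as loops. Their old values lie outside $T$ by (3), and so do their new values. Hence $\mathsf{same}$ and $\mathsf{horn}$ are still preserved. The only repaired part that can contain diagonal points is $A^m$, where case 1 applies, so $h$ stays idempotent. Therefore $\tau\in\mathit{ess}_D(\mathbf U)$.

*Suppose that the instance is unsolvable.* Let $m$ be odd and larger than the bound of Lemma 7.1(d). Take $m+1$ seeds of arity $m$. For $i\le m$, the seed $\tau_i$ has $t_1$ at position $i$ and $t_0$ elsewhere, and $\tau_{m+1}=\langle t'_0,\dots,t'_0\rangle$. Let $\tau=\langle t'_1,\dots,t'_1\rangle$.

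Let $h$ be the last projection, except on $T^m\times T'$, where it is the parity of the first $m$ coordinates with values in $T'$. Under $\varsigma$, the part $A^m\otimes B'$ has only outer atoms, and $h$ preserves them. Only values outside $T$ were altered, so $\mathsf{same}$ and $\mathsf{horn}$ are preserved. A $\mathsf{leq}$-atom that meets $T^m\times T'$ lies inside it and changes only the last coordinate, so it is preserved too. Hence $\tau\in\mathit{ess}_\varsigma(\mathbf U)$.

A witness for $\tau\in\mathit{ess}_D(\mathbf U)$ would restrict to the copy of $A^{m+1}$ inside $A^m\otimes B'$. This copy is connected and contains the columns, so it would be mapped into $B'$, with $[m]\subseteq I(h)$. This contradicts the choice of $m$. ∎

## 8. Conclusions and Future Work

For entity-wise selectors, a bounded number of seeds suffices exactly when essential expansions have polynomial size. This property is decidable when summaries are closed. It becomes undecidable once a summary may mention an entity without including that entity's own summary. Moreover, no algorithm can tell whether given summaries preserve all the expansions of a finite dataset.

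Several questions remain. We have not determined the complexity of the decidable problems. Our algorithm passes through Graham–Rothschild numbers, and Remark 6.3 shows that these are unavoidable for the pumping threshold, but a different algorithm might be much faster. The lower bounds use selectors given by explicit tables, and we do not know whether they hold for selectors that return neighborhoods of a fixed radius. They also need tuples of unbounded arity, since a fixed arity leaves only finitely many units.

Finally, tameness is a demanding property: by Lemma 4.3, it forces the summaries of any two entities to overlap. A natural next step is to let the number of seeds grow with the arity, and to ask when a polynomial number is enough.
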